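\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Bounds on Stability and Latency\\
in Wireless Networks with Unit Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cholvi and Kowalski on
collision-free wireless networks. An adversary injects data with rate~$r$ and
burstiness~$b$ along paths of at most $d$ links, and nodes have at most
$\Delta$ neighbors. The theorem says that, for $r<1/d$, any mix of
work-conserving policies is stable, with latency at most $d\,b\Delta/(1-rd)$.
We obtain the same threshold and the same bound from a single inequality for
the longest busy period.

Like the original proof, ours needs \emph{unit service}: a backlogged node
transmits one unit of data per step. The original statement leaves this
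assumption implicit, and we show that it is false without it. For arbitrary
transmission rates, we show separately that queues (but not delays) remain
bounded for $r<1/d$, provided that backlogged nodes match the fractional
schedule that makes the injections admissible.
\end{abstract}

\section{Introduction}

We are concerned with wireless networks in which data is relayed over several
hops, along paths chosen by an adversary. Two basic questions about such a
network are whether waiting times stay bounded (\emph{stability}) and how long
delivery can take (\emph{latency}). It is useful to have answers that hold for
all \emph{work-conserving} policies, that is, for all policies under which a
node keeps transmitting while it has data.

Adversarial queuing was introduced for wireline networks by Borodin et
al.~\cite{BKRSW} and Andrews et al.~\cite{AAFKLL}. In that setting, Lotker et
al.~\cite{LPR} showed that all work-conserving policies are stable at injection
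rates up to $1/(d+1)$, where $d$ is the length of the longest path. Closely
related low-rate results are due to Echag\"ue et al.~\cite{ECF} and, for FIFO,
to Charny and Le~Boudec~\cite{CLB}. Koukopoulos et al.~\cite{KMS} considered
link capacities that vary within a bounded range. In~\cite{CK}, Cholvi and
Kowalski turned to a variant of the wireless model of Andrews and
Zhang~\cite{AZ}. Their main theorem gives stability for $r<1/d$, together with
an explicit bound on latency.

The proofs in~\cite{LPR} and~\cite{CK} both examine the \emph{wait of one data
unit}. The difficulty is that this unit may join a queue that is already long.
In~\cite{LPR}, this costs one more waiting time, which is why $d+1$ appears. To
reach $1/d$, the proof in~\cite{CK} goes back to the start of the busy period,
follows a second data unit (the oldest one served in that period), splits time
into three intervals, and subtracts the service given before the first unit
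arrived.

In this paper, we examine the \emph{longest busy period} instead. It starts
with an empty node, so there is no earlier backlog to account for, and it is at
least as long as every wait. Its length $L$ then satisfies $L\le rdL+b\Delta$
by a direct count, with no tagged units, no splitting and no induction. The
ingredients are standard, and what we contribute is the choice of the quantity
to maximize. Busy periods are a basic tool of network calculus~\cite{LBT,Bou},
and working up to a finite horizon is the time-stopping method of
Cruz~\cite{Cruz}. The horizon also settles a point that~\cite{CK} passes over:
the inequality derived there for the largest wait $Q$ is also satisfied by
$Q=\infty$.

Our main result is the theorem of~\cite{CK}, with its threshold and its
constant, for nodes that transmit one unit per step while backlogged. This
assumption is not listed in~\cite{CK}, but the first inequality of the proof
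there uses it, by bounding a waiting time by an amount of data. If
``work-conserving'' is read only as ``never idle'', the statement is false, so
we do not claim it in that form.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:wc} contains the
proof. Section~\ref{sec:tight}, which is not needed for the proof, gives the
counterexamples and shows what remains true without unit service.

\section{The model}
\label{sec:model}

We follow~\cite{CK}. There are $n$ nodes, node~$i$ has a set $N(i)$ of at most
$\Delta$ neighbors, and transmissions do not collide. Data may be divided
arbitrarily. Steps are numbered $1,2,\dots$, \emph{time}~$t$ is the end of
step~$t$, and the network is empty at time~$0$. In step~$t$, node~$i$ may pick
one neighbor~$j$ and send it up to $r_{ij}(t)\in[0,1]$ units of data.

\emph{The adversary.} The transmission rates $r_{ij}(t)$, the injections and
their paths are all chosen by an adversary. A path has at most $d$ links and
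repeats none of them. Write $I_{ij}(t)$ for the amount injected in step~$t$
whose path uses link~$ij$. For $b\ge1$ and $0\le r<1$, a
\emph{$(b,r)$-adversary} is one for which there are fractions $x_{ij}(t)\ge0$,
with $\sum_j x_{ij}(t)=1$, such that
\begin{equation}
\label{eq:adm}
\sum_{t\in J} I_{ij}(t)\le r\sum_{t\in J} r_{ij}(t)x_{ij}(t)+b
\end{equation}
for every link $ij$ and every interval $J$ of steps. Put
$c_i(t)=\sum_{j\in N(i)} r_{ij}(t)x_{ij}(t)$, which is at most~$1$. Summing
Eq.~(\ref{eq:adm}) over $j\in N(i)$, we see that the data injected during $J$
requires node~$i$ to transmit at most
\begin{equation}
\label{eq:load}
r\sum_{t\in J}c_i(t)+b\Delta\;\le\; r|J|+b\Delta
\end{equation}
units. Data that visits $i$ several times is counted once per visit, since it
leaves by a different link each time.

\emph{Stability.} Let $a_k$ and $f_k$ be the steps in which a piece of data
reaches and leaves the $k$th node of its path. It is injected in step $a_1$, we
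have $a_{k+1}=f_k$, and it disappears on crossing its last link. The $k$th node
\emph{holds} it at the times $t$ with $a_k\le t<f_k$, and its \emph{wait} there
is $f_k-a_k$, which may be infinite. Its \emph{latency} is the sum of its
waits. The network is \emph{stable} if all waits have a common finite bound.

\emph{Service.} A node is \emph{busy} at time~$t$ if it holds data, and
\emph{empty} otherwise. It gives \emph{unit service} if, for each time $t$ at
which it is busy, it transmits one unit of data that has arrived by time~$t$.
Either of the two usual timing conventions may be adopted:
\begin{itemize}
\item The unit is sent in step~$t$. This is the fluid convention, in which data
is left over only when the capacity of the step has been used up.
\item The unit is sent in step~$t+1$. This is the store-and-forward convention.
With unit packets and links of rate~$1$, it is just the definition of a
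work-conserving policy.
\end{itemize}
Nothing is assumed about which data a node chooses to send.

\section{Stability and Latency of Work-Conserving Policies with Unit Service}
\label{sec:wc}

In this section, we prove Theorem~1 of~\cite{CK}, with its service assumption
made explicit.

\begin{theorem}
\label{thm:main}
Suppose that the nodes follow arbitrary, possibly different, work-conserving
policies that give unit service, and that data is injected by a
$(b,r)$-adversary with $r<1/d$. Then no node is busy at more than
\[
B=\frac{b\Delta}{1-rd}
\]
consecutive times. Consequently, the network is stable and latency is at most
$dB$.
\end{theorem}

\begin{IEEEproof}
Fix a horizon $T$, and take a longest run of consecutive times in $[1,T]$ at
which one node is busy, say node~$i$ at times $s+1,\dots,s+L$. By maximality,
$i$ is empty at time~$s$. Also, no wait completed by time~$T$ exceeds $L$,
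because waiting data keeps its node busy.

Node~$i$ transmits $L$ units for this run. They reached it in steps
$s+1,\dots,s+L$, after at most $d-1$ earlier waits. Hence they were injected
within the $dL$ steps $s+1-(d-1)L,\dots,s+L$, and Eq.~(\ref{eq:load}) gives
\[
L\le r\,dL+b\Delta .
\]
Thus $L\le B$, whatever $T$ is. So every wait is at most $B$, and every latency
is at most $dB$.
\end{IEEEproof}

\emph{Remark~1:} Queue sizes are bounded too. The data held by a node was
injected within the last $dB$ steps, so by Eq.~(\ref{eq:load}) it amounts to at
most $rdB+b\Delta=B$.

\emph{Remark~2:} One may also mix the two conventions, letting fluid data
become eligible for transmission only in the step after its arrival. Call a
node busy when it ends a step with eligible data, and assume that it sends one
unit in each such step. Waits are then at most $L+1$, and the same count gives
$L\le rd(L+1)+b\Delta$. So latency is at most $d(b\Delta+1)/(1-rd)$. Some
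rounding loss is unavoidable here: for $d=b=\Delta=1$ and $r=1/4$, a burst of
$5/4$ units needs two steps, whereas $B=4/3$.

\section{Tightness of the service assumption}
\label{sec:tight}

\subsection{Nodes that are merely never idle}

The two scenarios below have $d=1$ and are admissible for every $r\in(0,1)$ and
$b\ge1$.

\emph{Scenario~1: a slow link.} There is a single link. One unit is injected in
step~$1$, and nothing afterwards. If the rate of the link in step~$t$ is
$2^{-t-1}$, then at most half of the unit is ever delivered, under any policy.
So the network is not stable. If the rate is a constant $m>0$, some data waits
at least $1/m-1$ steps, which exceeds $B$ for small~$m$.

\emph{Scenario~2: partly used steps.} A node has two outgoing links of
rate~$1$. In each step, $r/2$ units are injected for each link, which is
admissible with both fractions equal to $1/2$. The node gives priority to the
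first link. Since it can address only one neighbor per step, it always
transmits on that link, and the queue of the second link grows without bound.

\subsection{Rates that vary by a bounded factor}

Suppose that $0<m\le m_{ij}\le r_{ij}(t)\le\kappa m_{ij}$ for all links and
steps. Suppose also that, in each step at the end of which it is busy, a node
uses the full rate of the link that it picks. Give a unit of data weight
$1/m_{ij}$ when it crosses link~$ij$. A busy node then transmits weight at
least~$1$ per step. Dividing Eq.~(\ref{eq:adm}) by $m_{ij}$ before summing
replaces the bound in Eq.~(\ref{eq:load}) by $\kappa r|J|+b\Delta/m$. So the
proof of Theorem~\ref{thm:main}, applied to weights, gives stability for
$r<1/(\kappa d)$ and latency at most
\[
\frac{d\,b\Delta}{m(1-\kappa rd)} .
\]
In particular, the threshold remains $1/d$ when the links have arbitrary
positive rates that are constant in time.

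\subsection{Arbitrary rates}

By Scenario~1, no policy can bound waits when the rates are unrestricted. We
show that queues are nevertheless bounded if busy nodes keep up with $c_i(t)$.
This is the amount of service that the proof in~\cite{CK} credits to a node
before the tagged unit arrives. The condition holds, for instance, if each node
uses only one outgoing link and sends as much as it can (take $x_{ij}(t)=1$ on
that link). The proof uses the standard potential given by the remaining work.
Separating large queues from small ones by a hierarchy of thresholds is an idea
familiar from the analysis of Max-Weight~\cite{LJA}.

\begin{theorem}
\label{thm:queues}
Suppose that each node~$i$ transmits at least $c_i(t)$ units in every step~$t$
at the end of which it is busy. Then, for any $(b,r)$-adversary with $r<1/d$,
the amount of data in the network is bounded by a function of $n$, $d$, $b$,
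$\Delta$ and $r$.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon=1-rd$ and $\beta=b\Delta$. Let $W(t)$ be the amount of data in
the network at time~$t$, each piece weighted by its number of remaining hops.
For a set $S$ of nodes, let $D_S(s,t)$ be the amount that they transmit in
steps $s+1,\dots,t$, and put
\[
F_S(s,t)=W(t)-W(s)+\epsilon D_S(s,t).
\]
This quantity is additive over adjacent intervals. By downward induction on
$k$, we find constants $\theta_k>0$ such that $F_S(s,t)\le\theta_k$ whenever
$|S|=k$ and all nodes of $S$ are busy at times $s+1,\dots,t$. Taking $S$ empty
and $s=0$ then gives $W(t)\le\theta_0$, which proves the theorem.

Part~(1): Suppose in addition that each node outside $S$ holds at most $K$
units at time~$t$. Write $D=D_S(s,t)$. By the left-hand side of
Eq.~(\ref{eq:load}), at most $rD+n\beta$ units injected in steps $s+1,\dots,t$
require a transmission by a node of $S$. This data and the data present at
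time~$s$ together need at most $W(s)+d(rD+n\beta)$ units of transmission, of
which at least $D$ are done by time~$t$. All other data present at time~$t$ is
held outside $S$, and adds at most $dnK$ to $W(t)$. Therefore,
\begin{equation}
\label{eq:light}
F_S(s,t)\le dn(\beta+K).
\end{equation}
In particular, we can take $\theta_n=dn\beta$.

Part~(2): Let $k<n$ and $K=1+\theta_{k+1}/\epsilon$. Let $u$ be the last time
in $[s,t]$ at which each node outside $S$ holds at most $K$ units, or $u=s$ if
there is no such time. Then $F_S(s,u)\le dn(\beta+K)$, by Eq.~(\ref{eq:light})
or because $u=s$. If $u<t$, then $F_S(u,u+1)\le dn(1+\beta)$, since at most
$n(1+\beta)$ units are injected in one step and $\epsilon\le1$.

We cut the remaining time into pieces, starting at $v=u+1$. While $v<t$, choose
a node $i\notin S$ that holds more than $K$ units at time~$v$. End the piece at
the first time $w$ at which $D_{\{i\}}(v,w)\ge K-1$ or $w=t$, and start the
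next piece there. Node~$i$ sends at most one unit per step, so it sends at most
$K$ units in the piece and stays busy throughout. The induction hypothesis for
$S\cup\{i\}$ gives
\[
F_S(v,w)\le\theta_{k+1}-\epsilon D_{\{i\}}(v,w).
\]
This is at most $\theta_{k+1}$ for the last piece and at most $0$ for every
other piece. Adding up, we can take $\theta_k=dn(2\beta+K+1)+\theta_{k+1}$.
\end{IEEEproof}

\section{Future work}

With unit service, the queue bound of Remark~1 does not depend on~$n$, whereas
the bound obtained in Theorem~\ref{thm:queues} grows at least exponentially
in~$n$. It would be interesting to know how large the queues can really become
under the assumptions of that theorem.

\end{document}
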